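# The critical inertial parameter of Halpern-type algorithms for split feasibility problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial Halpern-type algorithms in Banach spaces are usually analysed under a safeguard that makes the inertial term negligible. We determine how much constant extrapolation in the dual space is possible without it. To every uniformly convex and uniformly smooth space $E$ we attach a number $\theta_E\in[0,1/3]$. A projection algorithm for the generalized multiple-set split feasibility problem converges strongly for every constant inertial parameter $0\le\theta<\theta_E$. If $E$ is infinite dimensional, it can fail to converge for every $\theta\in(\theta_E,1)$. The number $\theta_E$ is positive exactly when the Lyapunov functional of $E$ is symmetric up to a constant factor, and it equals $1/3$ exactly for Hilbert spaces. For $L_p$ and the Schatten classes it has order $(\log P)/P$, where $P=\max\{p,p/(p-1)\}$. In certain 2-uniformly convex spaces arbitrarily close to $\ell_2$, every constant $\theta\in(0,1)$ makes the inertial proximal algorithm cycle on some convex minimization problem. In $L_p[0,1]$, $p\ne2$, the same happens for all parameters sufficiently close to $1$.

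**Mathematics Subject Classification:** 47J25; 47H05; 46B20

**Keywords:** Inertial algorithm; Halpern iteration; Multiple-set split feasibility problem; Bregman distance; Periodic orbit

## 1 Introduction

Throughout, $E$ is a real uniformly convex and uniformly smooth Banach space of dimension at least two, with normalized duality mapping $J$. The space $F$ is smooth, strictly convex and reflexive, with duality mapping $J_F$. For $i=1,\dots,m$, let $A_i:E\to E^*$ be monotone and continuous, let $B_i:E\to2^{E^*}$ be maximal monotone, let $T_i:E\to F$ be bounded and linear, and let $U_i:F\to F$. The generalized multiple-set split feasibility problem asks for a point of

$$\Omega=\{x\in E:\ 0\in(A_i+B_i)x,\ \ T_ix\in\operatorname{Fix}(U_i),\ \ i=1,\dots,m\}.\tag{1}$$

We always assume that $\Omega\neq\emptyset$, that $I-U_i$ is demiclosed at zero, and that $U_i$ is $\zeta_i$-generalized demimetric [2]. The last condition means that $\zeta_i\ne0$ and

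$$\zeta_i\langle y-y^*,J_F(y-U_iy)\rangle\ge\|y-U_iy\|^2\qquad(y\in F,\ y^*\in\operatorname{Fix}(U_i)).$$

Building on work of Kimura and Nakajo [3], Eslamian [1] solved this problem when $E$ is 2-uniformly convex and the $A_i$ are inverse strongly monotone. Put $W_s(x,y)=J^{-1}(Jx+s(Jx-Jy))$. The algorithm of [1] has the form

$$w_n=W_{\theta_n}(x_n,x_{n-1}),\qquad x_{n+1}=J^{-1}\big(\alpha_nJv+(1-\alpha_n)Jy_n\big),\qquad n\ge1.\tag{2}$$

Here $v,x_0,x_1\in E$, the point $y_n$ is computed from $w_n$, and

$$\alpha_n\in(0,1),\qquad\alpha_n\to0,\qquad\textstyle\sum_n\alpha_n=\infty.\tag{3}$$

Inertia in the sense of Polyak [4] corresponds to $\theta_n>0$. In this notation, [1] takes $\theta_n\le0$ and enforces $|\theta_n|\,\|Jx_n-Jx_{n-1}\|=o(\alpha_n)$. Safeguards of this kind are common (see, e.g., [5]), and they reduce the inertial term to an admissible error. In Hilbert spaces no safeguard is needed.

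**Theorem 1.1** (Alvarez and Attouch [6]) *Let $B$ be a maximal monotone operator on a Hilbert space with $B^{-1}0\ne\emptyset$. If $\lambda>0$ and $0\le\theta<1/3$, then $x_{n+1}=(I+\lambda B)^{-1}(x_n+\theta(x_n-x_{n-1}))$ converges weakly to a zero of $B$.*

For a Halpern-type version in Hilbert spaces, see [7]. In Banach spaces, safeguards can be avoided by projecting onto shrinking sets [8], but convergence is then produced by those projections. To our knowledge, it has not been determined which spaces allow a constant $\theta>0$ in (2), or what replaces $1/3$.

The answer is expressed through the Lyapunov functional $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$.

**Definition 1.2** Let $\Gamma\le\infty$ be the least constant such that

$$2\sum_{n=1}^{N-1}\langle x_{n+1}-x_n,Jx_n-Jx_{n-1}\rangle\le\Gamma\sum_{n=1}^{N}\phi(x_n,x_{n-1})\tag{4}$$

for all finite sequences $x_0,\dots,x_N$ in $E$. The *critical inertial parameter* of $E$ is $\theta_E=1/(1+\Gamma)$.

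In this paper we prove the following.

- A projection algorithm of the form (2) solves (1), with monotone Lipschitz $A_i$, for all $0\le\theta<\theta_E$. In infinite dimensions it can fail for every $\theta\in(\theta_E,1)$ (Theorem 3.7).
- We have $\theta_E>0$ if and only if $\phi(y,x)\le K\phi(x,y)$ for some constant $K$ and all $x,y$. An elementary property of chords of the dual sphere determines $\theta_E$ within a factor of four. The value $1/3$ characterizes Hilbert spaces (Theorem 3.2).
- For $L_p$ and the Schatten classes, $1<p<\infty$, we find $\theta_E$ up to absolute constants (Theorem 4.1).
- In infinite-dimensional spaces of the class used in [1], the algorithm of [1], with a fixed relative margin in its step sizes, tolerates a positive constant inertia if and only if $\theta_E>0$ (Theorem 4.2). Some spaces of that class have $\theta_E=0$ (Example 5.1).
- Cycles occur even in convex minimization: for every $\theta\in(0,1)$ in $\ell_2(E)$ when $\theta_E=0$, and for parameters near $1$ in $L_p[0,1]$, $p\ne2$ (Theorem 4.3).

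Several ingredients come from earlier work. The best constant $1/K$ is the symmetry coefficient of Bauschke, Bolte and Teboulle [9]. Its positivity is related to the engulfing property in Monge–Ampère theory [10] and to quasisymmetric convexity [11], and the geometric equivalences below are in the spirit of those papers. Comparisons of this kind for power functions appear in [12]. Our energy combines that of [6] with a storage function in the sense of Willems [13]. The separating half-spaces follow the idea of Solodov and Svaiter [14]. Periodic orbits were used against the Euclidean heavy-ball method in [15, 16], and we borrow the symmetrization by cyclic shifts from [16].

## 2 Preliminaries

The mappings $J$ and $J^{-1}$ are homogeneous bijections that are uniformly continuous on bounded sets [17]. We have $\phi(x,y)\ge(\|x\|-\|y\|)^2$, and direct expansion gives

$$\phi(x,z)=\phi(x,y)+\phi(y,z)+2\langle x-y,Jy-Jz\rangle,\tag{5}$$

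$$\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle.\tag{6}$$

For $w=W_s(x,y)$ and any $z$, two applications of (5) yield

$$\phi(z,w)=\phi(z,x)+\phi(x,w)-2s\langle z-x,Jx-Jy\rangle,\tag{7}$$

$$\phi(z,w)=(1+s)\phi(z,x)-s\phi(z,y)+s\phi(x,y)+\phi(x,w).\tag{8}$$

**Lemma 2.1** ([18, 19]) *Let $C\subset E$ be nonempty, closed and convex. The generalized projection $\Pi_Cx$ is the unique $y\in C$ such that $\langle z-y,Jx-Jy\rangle\le0$ for all $z\in C$. Equivalently, $\phi(z,y)+\phi(y,x)\le\phi(z,x)$ for all $z\in C$. Moreover, for bounded sequences, $\phi(x_n,y_n)\to0$ implies $x_n-y_n\to0$.*

**Lemma 2.2** ([20]) *If $B$ is maximal monotone, then $J+B$ is onto and has a single-valued inverse. If also $A:E\to E^*$ is monotone and continuous, then $A+B$ is maximal monotone. In particular, $x_n\rightharpoonup x$, $a_n\in(A+B)x_n$ and $a_n\to0$ imply $0\in(A+B)x$.*

The sets $\operatorname{Fix}(U_i)$ are closed and convex [2]. Hence so is $\Omega$.

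**Lemma 2.3** ([21]) *Let $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\delta_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\limsup\delta_n\le0$. Then $a_n\to0$.*

For any sequence $\{x_n\}$ under consideration, we abbreviate the terms of (4) by

$$D_n=\phi(x_n,x_{n-1}),\qquad c_n=2\langle x_{n+1}-x_n,Jx_n-Jx_{n-1}\rangle.$$

The sequence $x_n=nx$ shows that $\Gamma\ge2$. In a Hilbert space $c_n\le D_n+D_{n+1}$, so $\Gamma=2$.

For $u,e\in E^*$, put $x(t)=J^{-1}(u+te)$. We call

$$f(t)=\|u+te\|^2-\|u\|^2-2t\langle x(0),e\rangle$$

a *profile*. It is convex and $C^1$, with $f(0)=f'(0)=0$, and

$$f'(t)=2\langle x(t)-x(0),e\rangle,\qquad\phi(x(b),x(a))=f(a)-f(b)-f'(b)(a-b).\tag{9}$$

For $s>0$, we say that $E$ has *property* $(R_s)$ if $\phi(x,W_s(x,y))\le\phi(x,y)$ for all $x,y$. By (9), this means that $f(s)\le f(-1)$ for every profile.

Finally, let $X$ be strictly convex. For $a\ne b$ in $X$ with $\|a\|=\|b\|$, let $t(a,b)\in(0,1)$ be the minimizer of $\|(1-t)a+tb\|$. The *chord constant* of $X$ is

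$$\mu(X)=\inf_{a,b}t(a,b)\in[0,1/2].$$

It measures how close the point of least norm on a chord of the sphere can come to an endpoint.

## 3 Main results

We begin with the geometry of $\theta_E$.

**Lemma 3.1**

(i) *If $\Gamma<\infty$ and $0<s\le1/\Gamma$, then $\phi(x,W_s(x,y))\le s\Gamma\phi(x,y)$ for all $x,y$. In particular, $(R_{1/\Gamma})$ holds.*

(ii) *Property $(R_s)$ implies $\Gamma\le2/s$.*

*Proof* (i) Put $t=s/(1+s)$, so that $t(1+\Gamma)\le1$. Let $x_0=y$, $x_1=x$ and $x_{n+1}=W_t(x_n,x_{n-1})$. Then $x_n\to W_s(x,y)$. By (7) with $z=x_{n+1}$, we have $\phi(x_n,x_{n+1})=tc_n-D_{n+1}$. Hence, by (8), the numbers $H_n=\phi(x,x_n)$ satisfy

$$H_{n+1}-tH_n=H_n-tH_{n-1}+tD_n+tc_n-D_{n+1}.$$

Since $H_1=0$ and $H_0=D_1$, summation and (4) give

$$H_N-tH_{N-1}\le t\Gamma D_1+\big(t(1+\Gamma)-1\big)\sum_{n=2}^ND_n\le t\Gamma D_1.$$

Let $N\to\infty$ and divide by $1-t$.

(ii) By (7), $0\le\phi(x_{n+1},W_s(x_n,x_{n-1}))\le D_{n+1}+D_n-sc_n$. Sum over $n$. □

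**Theorem 3.2** *We have*

$$\tfrac14\,\mu(E^*)\le\theta_E\le\mu(E^*),\tag{10}$$

*and the following are equivalent:*

(a) *$\theta_E>0$;*

(b) *there is $K\ge1$ such that $\phi(y,x)\le K\phi(x,y)$ for all $x,y\in E$;*

(c) *$\mu(E)>0$.*

*Furthermore, $\theta_E\le1/3$, with equality if and only if $E$ is a Hilbert space.*

*Proof* Write $\mu=\mu(E^*)$.

*Step 1: the upper bound in (10).* We may assume $\Gamma<\infty$. Take a chord $[a,b]$ in $E^*$, and put $t=t(a,b)$, $u=(1-t)a+tb$ and $e=u-b$. Then $\langle J^{-1}u,e\rangle=0$. By Lemma 3.1(i), the corresponding profile satisfies

$$f\big(t/(1-t)\big)=f(-1)\ge f(1/\Gamma).$$

Since $f$ increases strictly on $[0,\infty)$, we get $t\ge1/(1+\Gamma)$.

*Step 2: the lower bound.* We may assume $\mu>0$. Put $\sigma=\mu/(1-\mu)$. If $e_0\ne0$ and $\langle J^{-1}u,e_0\rangle=0$, choose $r>0$ with $\|u+re_0\|=\|u-e_0\|$. The point of least norm on this chord is $u$. Thus $r/(1+r)\ge\mu$, that is, $r\ge\sigma$. Therefore

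$$\|u+\sigma e_0\|\le\|u-e_0\|\quad\text{whenever }\langle J^{-1}u,e_0\rangle=0.\tag{11}$$

We prove $(R_s)$ for $s=\sigma/(2+\sigma)$. Profiles with $u=0$ are quadratic, so by scaling we may assume $\|u\|=1$. Put $x=J^{-1}u$ and consider the convex function

$$G(e)=\|u+e\|^2-1-2\langle x,e\rangle.$$

Write $e=au+e_0$ with $a=\langle x,e\rangle$. Since $\|u-e\|\ge|1-a|$, we have $G(au)=a^2\le G(-e)$. The point $-e_0/2$ is the midpoint of $au$ and $-e$, so (11) gives

$$G(\sigma e_0/2)\le G(-e_0/2)\le G(-e).$$

Finally, $se=s(au)+(1-s)(\sigma e_0/2)$, whence $G(se)\le G(-e)$. This is $(R_s)$. Lemma 3.1(ii) now gives $\theta_E\ge s/(2+s)=\mu/(4-\mu)$.

*Step 3: (a) implies (b).* Property $(R_s)$ holds with $s=1/\Gamma\le1$. Take $u=Jx$ and $e=Jy-Jx$, so that $f(1)=\phi(x,y)$ and $f'(1)=\phi(x,y)+\phi(y,x)$. Applied to the pair $x(b),x(0)$, property $(R_s)$ reads

$$f((1+s)b)\le(1+s)bf'(b).$$

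Choose $b$ with $(1+s)b=1+s/2$. Then $1-b\ge s/4$, and convexity gives

$$\frac s2f'(1)\le f(1+s/2)\le\frac32f'(b)\le\frac32\cdot\frac{f(1)}{1-b}\le\frac6sf(1).$$

Thus (b) holds with $K=12/s^2$.

*Step 4: (b) implies (a).* Put $s=1/(5K)$, and suppose that $f(s)>f(-1)$ for some profile. By convexity, $-f'(-1/2)\le2f(-1)<2f(s)$ and $sf'(s)\ge f(s)$. Hence (9) gives

$$\phi(x(-\tfrac12),x(s))\le2(1+s)f(s),\qquad\phi(x(s),x(-\tfrac12))\ge\frac{f(s)}{2s}.$$

Then $1\le4Ks(1+s)\le24/25$, which is false. So $(R_s)$ holds and $\Gamma<\infty$.

The Lyapunov functional of $E^*$ satisfies $\phi_*(Jy,Jx)=\phi(x,y)$. Hence (b) holds for $E$ if and only if it holds for $E^*$. Applying (10) to $E^*$ proves the equivalence with (c).

*Step 5: the case of equality.* It remains to show that $\Gamma=2$ forces $E$ to be a Hilbert space. Let $f$ be a profile. For points $x_n=x(t_n)$ with increments $\delta_n=t_n-t_{n-1}$, we have

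$$c_n=(f'(t_{n+1})-f'(t_n))\delta_n,\qquad D_n=f(t_{n-1})-f(t_n)+f'(t_n)\delta_n.$$

Thus (4) is linear in $f$ and holds for all translates of $f$. We may therefore replace $f$ by its convolution with a nonnegative smooth mollifier.

Let $\gamma:[0,1]\to\mathbb R$ be smooth and constant near each endpoint, and put $t_n=\gamma(n/N)$. Taylor expansion at $t_n$ gives

$$c_n-D_n-D_{n+1}=-\tfrac12f''(t_n)(\delta_{n+1}-\delta_n)^2+\tfrac13f'''(t_n)\delta_n^3+O(N^{-4}).$$

The first term on the right is also $O(N^{-4})$. For large $N$ we have $D_1=D_N=0$, so the sum of the left sides is nonpositive by (4). Multiplying by $N^2$ and passing to the limit, we obtain

$$\int_0^1f'''(\gamma)\,(\gamma')^3\le0.$$

Since $\gamma$ may traverse any interval in either direction, $f'''=0$. Removing the mollifier shows that every profile is a quadratic polynomial, necessarily $t^2\|e\|^2$. The identity $f(1)+f(-1)=2\|e\|^2$ is the parallelogram law in $E^*$. □

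**Lemma 3.3** *Let $\theta_E>0$. Then*

$$\theta_E\,\phi(x,w)\le\phi(x,y)+\phi(y,w)\qquad(x,y,w\in E).\tag{12}$$

*Also, for each $\varepsilon>0$ there is $M_\varepsilon$ such that $\phi(x,w)\le(1+\varepsilon)\phi(y,w)+M_\varepsilon\phi(x,y)$ for all $x,y,w$.*

*Proof* Put $y_t=y+t(x-y)$ and $g(t)=\phi(y_t,y)$. By (6) and Theorem 3.2,

$$tg'(t)=g(t)+\phi(y,y_t)\le(1+K)g(t).$$

So $g(t)\le t^{1+K}g(1)$ for $t\ge1$. Applying (4) to the sequence $w,y,y_t$ gives

$$2t\langle x-y,Jy-Jw\rangle\le\Gamma\big(\phi(y,w)+t^{1+K}\phi(x,y)\big).$$

Insert this in (5), first with $t=1$ and then with $t=\max\{1,\Gamma/\varepsilon\}$. □

The next proposition contains the convergence analysis of both algorithms studied below.

**Proposition 3.4** *Let $\Omega\subset E$ be nonempty, closed and convex. Let $0<\rho\le1$ and $0\le\theta<\rho\,\theta_E$. Suppose that (2) and (3) hold with $\theta_n\equiv\theta$, and that*

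(a) *$\phi(z,y_n)+\rho\,\phi(y_n,w_n)\le\phi(z,w_n)$ for all $n$ and all $z\in\Omega$;*

(b) *if $w_{n_k}\rightharpoonup w$ and $w_{n_k}-y_{n_k}\to0$ along a subsequence, then $w\in\Omega$.*

*Then $x_n\to\Pi_\Omega v$ strongly.*

*Proof* Put $z=\Pi_\Omega v$ and $H_n=\phi(z,x_n)$. Fix $r$ with $\theta(1+\Gamma)<r<\rho$.

*Step 1: an energy.* Define

$$V_n=\sup_{N\ge n}\ \sum_{k=n}^{N-1}(c_k-\Gamma D_{k+1}).$$

By (4), $0\le V_n\le\Gamma D_n$. The definition also gives $c_n\le\Gamma D_{n+1}+V_n-V_{n+1}$. Put

$$\Phi_n=H_n-\theta H_{n-1}+\theta\big(1+(1-r)\Gamma\big)D_n+r\theta V_n.$$

Then

$$H_n-\theta H_{n-1}\le\Phi_n\le H_n+D_n.\tag{13}$$

Lemma 3.1(i) gives $\phi(x_n,w_n)\le\theta\Gamma D_n$. Using (7) and (8), we obtain

$$\begin{aligned}\phi(z,w_n)-r\phi(x_{n+1},w_n)&=(1+\theta)H_n-\theta H_{n-1}+\theta D_n+(1-r)\phi(x_n,w_n)-rD_{n+1}+r\theta c_n\\&\le\Phi_n-\Phi_{n+1}+H_{n+1}-\big(r-\theta(1+\Gamma)\big)D_{n+1}.\end{aligned}$$

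Apply Lemma 3.3 to $x_{n+1},y_n,w_n$, with $r(1+\varepsilon)<\rho$, and use (a). With $R_n=D_{n+1}+\phi(y_n,w_n)$, we find constants $\delta,M>0$ such that

$$\Phi_{n+1}\le\Phi_n-2\delta R_n+\big(H_{n+1}-\phi(z,y_n)\big)+M\phi(x_{n+1},y_n).\tag{14}$$

*Step 2: the anchor terms.* Put $\beta_n=\alpha_n/(1-\alpha_n)$ and $\chi_n=2\langle x_{n+1}-z,Jv-Jz\rangle$. Then

$$Jx_{n+1}-Jy_n=\beta_n(Jv-Jx_{n+1}).$$

By (5) and (6),

$$H_{n+1}-\phi(z,y_n)\le2\beta_n\langle x_{n+1}-z,Jv-Jx_{n+1}\rangle\le\beta_n(\chi_n-H_{n+1}).$$

Let $L_n=1+\|v\|+\|x_{n+1}\|$. The vectors $Jx_{n+1}/L_n$ and $Jy_n/L_n$ are bounded and differ by at most $\beta_n$. Homogeneity and uniform continuity of $J^{-1}$ give $\|x_{n+1}-y_n\|/L_n\to0$. Also $L_n^2=O(1+H_{n+1})$. Hence, by (6), there are $\varepsilon_n\to0$ with

$$M\phi(x_{n+1},y_n)\le2M\beta_nL_n\|x_{n+1}-y_n\|\le\beta_n\varepsilon_n(1+H_{n+1}).$$

For large $n$ we have $\varepsilon_n\le1/4$ and $\beta_n\le\delta$. Then (13) and (14) yield

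$$\Big(1+\frac{\beta_n}2\Big)\Phi_{n+1}\le\Phi_n+\beta_n\xi_n,\qquad\xi_n=\chi_n+\varepsilon_n-\frac{H_{n+1}}4-\frac{\delta R_n}{\beta_n}.\tag{15}$$

*Step 3: boundedness.* The term $\chi_n$ grows at most linearly in $\|x_{n+1}\|$, whereas $H_{n+1}$ grows quadratically. So $\xi_n\le M'$ for some $M'$, and (15) gives $\Phi_{n+1}\le\max\{\Phi_n,2M'\}$ for large $n$. By (13), $H_n\le\theta H_{n-1}+\sup_k\Phi_k$. Thus $\{x_n\}$, $\{w_n\}$ and $\{y_n\}$ are bounded, and $x_{n+1}-y_n\to0$.

*Step 4: convergence.* We claim that $\limsup\xi_n\le0$. Otherwise $\xi_{n_k}\ge\eta>0$ along a subsequence. Since $\{\chi_n\}$ is bounded, this forces $R_{n_k}\to0$, and hence $y_{n_k}-w_{n_k}\to0$. After a further extraction, (b) shows that $x_{n_k+1}$ converges weakly to a point of $\Omega$. Lemma 2.1 then gives $\limsup\chi_{n_k}\le0$, a contradiction.

Apply Lemma 2.3 to (15), with

$$a_n=\max\{\Phi_n,0\},\qquad\gamma_n=\frac{\beta_n}{2+\beta_n},\qquad\delta_n=2\max\{\xi_n,0\}.$$

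It gives $\limsup\Phi_n\le0$. By (13), $\limsup H_n\le\theta\limsup H_n$. Hence $H_n\to0$ and $x_n\to z$. □

We turn to counterexamples. A *cycle* is a nonconstant periodic sequence $\{\bar x_n\}_{n\in\mathbb Z}$ in $E$. Given $\theta$, put

$$\bar w_n=W_\theta(\bar x_n,\bar x_{n-1}),\qquad g_n=J\bar w_{n-1}-J\bar x_n.$$

**Lemma 3.5** *Let $\dim E=\infty$ and $\theta_E<\theta<1$. There are $z\in E$ and a cycle of some period $N\ge2$ such that $J\bar x_1,\dots,J\bar x_N$ are linearly independent and*

$$\langle\bar x_n-z,g_n\rangle>0\quad\text{for all }n.\tag{16}$$

*Proof* Since $(1-\theta)/\theta<\Gamma$, some finite sequence satisfies

$$\theta\sum c_n>(1-\theta)\sum D_n.\tag{17}$$

We close this sequence up. Repeat its last point, return to its first point along a segment of $E^*$ in $k$ equal steps, and repeat that point. The terms $c_n$ involving a zero step vanish, and the other new terms $c_n$ are nonnegative by monotonicity. By (6) and telescoping, the new terms $D_n$ have sum $O(1/k)$.

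For large $k$ we thus obtain a cycle satisfying (17), with sums over one period. Since $\dim E=\infty$, a small perturbation makes the vectors $J\bar x_n$ of one period linearly independent and preserves (17).

Put $d_n=J\bar x_n-J\bar x_{n-1}$, so that $g_n=\theta d_{n-1}-d_n$ and $\sum g_n=0$. Since $2\langle\bar x_n,d_n\rangle=\|\bar x_n\|^2-\|\bar x_{n-1}\|^2+D_n$, we have

$$2\sum\langle\bar x_n,g_n\rangle=\theta\sum c_n-(1-\theta)\sum D_n>0.$$

Suppose that $\sum\lambda_ng_n=0$. By independence, $\theta\lambda_{n+1}-\lambda_n$ is constant. Hence $\theta(\lambda_{n+1}-\lambda_n)=\lambda_n-\lambda_{n-1}$, and periodicity makes $\lambda_n$ constant. Therefore $z\mapsto(\langle z,g_n\rangle)_n$ maps $E$ onto the vectors of $\mathbb R^N$ with sum zero. We can thus choose $z$ so that all the numbers $\langle\bar x_n-z,g_n\rangle$ are equal. Their sum is positive, which proves (16). □

We say that $S:E\to E$ *traps* a cycle if, for each $n$, it is constantly equal to $\bar x_{n+1}$ on a neighbourhood of $\bar w_n$.

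**Lemma 3.6** *Suppose that $S$ traps a cycle, and let $v\in E$. There is $\delta>0$ with the following property. If $|\theta_n-\theta|\le\delta$ and $0\le\alpha_n\le\delta$, then (2) with $y_n=Sw_n$, $x_0=\bar x_0$ and $x_1=\bar x_1$ gives $y_n=\bar x_{n+1}$ for all $n$. If also $\alpha_n\to0$, then $x_n-\bar x_n\to0$, so $\{x_n\}$ does not converge weakly.*

*Proof* If $y_k=\bar x_{k+1}$ for $k<n$, then $\|Jx_k-J\bar x_k\|\le\delta\max_j\|Jv-J\bar x_j\|$ for $k\le n$. Thus $\|Jw_n-J\bar w_n\|=O(\delta)$, uniformly in $n$. For small $\delta$ this gives $y_n=\bar x_{n+1}$, and the lemma follows by induction. □

We can now give the algorithm. Let $A_i$ be monotone and $L_i$-Lipschitz, and fix $\lambda_i>0$ with $\lambda_iL_i<1$. For $w\in E$, Lemma 2.2 provides a unique $\hat w_i$ with

$$J(w-\hat w_i)\in\lambda_i(A_iw+B_i\hat w_i).$$

Put

$$a_i=J(w-\hat w_i)-\lambda_i(A_iw-A_i\hat w_i),\qquad e_i=T_iw-U_iT_iw,$$

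and define the following intersection of at most $2m$ half-spaces:

$$Q(w)=\big\{x:\ \langle x-\hat w_i,a_i\rangle\le0,\ \ \zeta_i\langle w-x,T_i^*J_Fe_i\rangle\ge\|e_i\|^2,\ \ i=1,\dots,m\big\}.$$

**Theorem 3.7** *Assume (3), and let $\{x_n\}$ be generated from $v,x_0,x_1\in E$ by*

$$\begin{cases}w_n=J^{-1}\big(Jx_n+\theta(Jx_n-Jx_{n-1})\big),\\y_n=\Pi_{Q(w_n)}w_n,\\x_{n+1}=J^{-1}\big(\alpha_nJv+(1-\alpha_n)Jy_n\big).\end{cases}$$

(i) *If $0\le\theta<\theta_E$, then $x_n\to\Pi_\Omega v$ strongly.*

(ii) *Let $\dim E=\infty$ and $\theta_E<\theta<1$. There are a problem (1), with $m=1$ and $F=E$, and points $x_0,x_1$ with the following property. For each $v$, the sequence $\{x_n\}$ fails to converge weakly whenever $\sup_n\alpha_n$ is small enough.*

*Proof* (i) We have $a_i\in\lambda_i(A_i+B_i)\hat w_i$. Monotonicity and the demimetric inequality therefore give $\Omega\subset Q(w)$. By Lemma 2.1, condition (a) of Proposition 3.4 holds with $\rho=1$.

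Next, $\|a_i\|\le2\|w-\hat w_i\|$. Every $y\in Q(w)$ thus satisfies

$$(1-\lambda_iL_i)\|w-\hat w_i\|^2\le\langle w-\hat w_i,a_i\rangle\le\langle w-y,a_i\rangle\le2\|w-y\|\,\|w-\hat w_i\|,$$

and also $\|e_i\|\le|\zeta_i|\,\|T_i\|\,\|w-y\|$. Along a subsequence as in (b), the vectors $w-\hat w_i$, $a_i$ and $e_i$ therefore tend to zero. Lemma 2.2 and demiclosedness place the weak limit in $\Omega$. So Proposition 3.4 applies.

(ii) Take the cycle and the point $z$ of Lemma 3.5. The points $\bar w_1,\dots,\bar w_N$ are distinct by independence. For $w$ near $\bar w_n$, put

$$C(w)=\{x:\langle x-\bar x_{n+1},Jw-J\bar x_{n+1}\rangle\le0\}.$$

The distance from $w$ to this half-space is

$$\frac{\langle w-\bar x_{n+1},Jw-J\bar x_{n+1}\rangle}{\|Jw-J\bar x_{n+1}\|},$$

which is continuous and positive at $\bar w_n$. Using (16), choose disjoint balls about the $\bar w_n$ on which $z\in C(w)$ and this distance is bounded away from zero.

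On these balls, let $Uw$ be the metric projection of $w$ onto $C(w)$. Elsewhere, let $Uw=z$. Then $\operatorname{Fix}(U)=\{z\}$. The variational inequality for metric projections gives $\langle Uw-z,J(w-Uw)\rangle\ge0$ for all $w$, so $U$ is $1$-generalized demimetric. If $w_k-Uw_k\to0$, then $w_k$ eventually lies outside the balls, and so $w_k\to z$. Hence $I-U$ is demiclosed at zero.

Take $T_1=I$, $U_1=U$ and $A_1=B_1=0$. On the balls,

$$Q(w)=\{x:\langle Uw-x,J(w-Uw)\rangle\ge0\}.$$

This half-space contains $C(w)$ and shares the boundary point $Uw$ with it, so $Q(w)=C(w)$. By Lemma 2.1, $\Pi_{Q(w)}w=\bar x_{n+1}$ near $\bar w_n$. Lemma 3.6 completes the proof. □

Part (i) does not use the norms of the $T_i$. It allows monotone Lipschitz operators and, by Theorem 4.1 below, the spaces $L_p$ with $p>2$. Both fall under the directions for further work proposed in [1].

## 4 Applications

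### 4.1 Lebesgue, Sobolev and Schatten spaces

**Theorem 4.1** *Let $1<p<\infty$, $q=p/(p-1)$ and $P=\max\{p,q\}$. If $E$ is a real $L_p$ space of dimension at least two, or the Schatten class $S_p$, then*

$$\frac{\log P}{48P}\le\theta_E\le\frac{4\log P}P.$$

*The lower bound also holds for closed subspaces of these spaces, and in particular for the Sobolev spaces $W^{k,p}$ with their usual norms.*

*Proof* Inequality (4) passes to subspaces, which gives the last assertion from the first. By (10), it suffices to estimate $\mu(E^*)$.

*Step 1: reduction to scalars.* For real $a\ne b$, consider the $t\in(0,1)$ at which the derivative of $|(1-t)a+tb|^q$ equals $|b|^q-|a|^q$. Let $\mu_q$ be the infimum of these $t$. Then

$$\frac d{dt}|(1-t)a+tb|^q\Big|_{t=\mu_q}\le|b|^q-|a|^q\qquad(a,b\in\mathbb R).$$

Integrating this for two functions of equal norm gives $\mu(L_q)\ge\mu_q$.

Conversely, $L_q$ contains $\ell_q^2$ isometrically. Consider the chord from $(a,R)$ to $(b,R')$, where $(R')^q=R^q+|a|^q-|b|^q$. As $R\to\infty$, the derivative of $((1-t)R+tR')^q$ tends to $|a|^q-|b|^q$ uniformly on $[0,1]$. Hence the minimizing parameter of the chord tends to the scalar $t$ above. Thus $\mu(L_q)=\mu_q$.

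Heinävaara [22] proved that every two-dimensional real subspace of $S_q$ embeds isometrically in $L_q$. The chord constant depends only on two-dimensional subspaces, and $S_q$ contains $\ell_q^2$. So $\mu(S_q)=\mu_q$ as well.

*Step 2: the scalar constant.* Put $\tau=1-P^{-1/(P-1)}$. We show that

$$\tau/6\le\mu_q\le2\tau.\tag{18}$$

By symmetry and scaling, consider intervals $[a,1]$ with $-1\le a<1$. Put $\ell=1-a$, $r=q-1$ and $\psi(t)=\operatorname{sgn}(t)|t|^r$. Define $\xi\ge0$ by $\xi^r=\ell^{-1}\int_a^1\psi$. Then

$$\mu_q=\inf_a\frac{\min\{1-\xi,\ \xi-a\}}\ell.$$

For $c\ge0$, the function $\psi(c+t)+\psi(c-t)$ of $t\ge0$ is nondecreasing if $r\ge1$ and nonincreasing if $r\le1$. Hence $\xi\ge(1+a)/2$ in the first case, and $\xi\le(1+a)/2$ in the second.

Let $q\ge2$. Since $\psi(1-t)\le e^{-rt}$ on $[0,2]$,

$$\xi^r\le\frac{1-e^{-r\ell}}{r\ell}\le\frac1{1+r\ell/2}.$$

The function $(1+r\ell/2)^{-1/r}$ is convex in $\ell$, with values $1$ at $0$ and $1-\tau$ at $2$. So $1-\xi\ge\ell\tau/2$. The choice $a=0$ gives $1-\xi=\tau$. This proves (18) for $q\ge2$.

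Let $q<2$, so that $P=p$ and $1/r=p-1$. If $a\ge0$, the reverse Minkowski inequality gives $\xi\ge a+\ell q^{-1/r}\ge a+\ell/3$. If $a=-b<0$, put $y=(1-b)/(1+b)$. Then

$$\xi^r=\frac{1-b^q}{q(1+b)}\ge\frac yq,$$

so $\xi\ge y^p/3$. Since $y-y^p\le p^{-1/(p-1)}$, it follows that

$$\frac{\xi-a}\ell\ge\frac{1-y}2+\frac{y^p}6\ge\frac{1-y+y^p}6\ge\frac\tau6.$$

For the upper bound, take $1+b=p^{1/(p-1)}$. Then $\xi\le(1+b)^{-(p-1)}=1/p$, and hence $(\xi-a)/\ell\le\tau+1/p$. Bernoulli's inequality gives $(1-1/p)^{p-1}\ge1/p$, that is, $1/p\le\tau$. This completes the proof of (18).

Finally, $\tau=1-e^{-h}$ with $h=(\log P)/(P-1)\le1$. Thus $(\log P)/(2P)\le\tau\le2(\log P)/P$. Combine this with (10) and (18). □

### 4.2 The forward–backward algorithm

Assume now, as in [1], that $E$ is also 2-uniformly convex and that $A_i$ is $\eta_i$-inverse strongly monotone, that is,

$$\langle x-y,A_ix-A_iy\rangle\ge\eta_i\|A_ix-A_iy\|^2.$$

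By [23], there are $c,\gamma>0$ with $c\|x-y\|^2\le\phi(x,y)\le\gamma\|Jx-Jy\|^2$. Put

$$e_{n,i}=T_iw_n-U_iT_iw_n,\qquad h_{n,i}=\operatorname{sgn}(\zeta_i)\,T_i^*J_Fe_{n,i}.$$

With constant extrapolation in place of its safeguarded step, the algorithm of [1] becomes

$$\begin{cases}w_n=W_\theta(x_n,x_{n-1}),\\z_{n,i}=J^{-1}(Jw_n-r_{n,i}h_{n,i}),\\y_{n,i}=(J+\lambda_{n,i}B_i)^{-1}(Jz_{n,i}-\lambda_{n,i}A_iz_{n,i}),\\x_{n+1}=J^{-1}\big(\alpha_nJv+\sum_i\gamma_{n,i}Jy_{n,i}\big).\end{cases}\tag{19}$$

We call the parameters *admissible* if (3) holds, $\alpha_n+\sum_i\gamma_{n,i}=1$, $\inf_{n,i}\gamma_{n,i}>0$, and, for a fixed $\varepsilon\in(0,1/2]$,

$$\frac{\lambda_{n,i}}{2\eta_ic}\in[\varepsilon,1-\varepsilon],\qquad\frac{\gamma|\zeta_i|\,\|h_{n,i}\|^2}{2\|e_{n,i}\|^2}\,r_{n,i}\in[\varepsilon,1-\varepsilon].$$

The second condition is omitted when $e_{n,i}=0$. These are the step-size intervals of [1], with a relative margin at their endpoints.

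**Theorem 4.2**

(i) *If $0\le\theta<\varepsilon\theta_E^3$, then (19) converges strongly to $\Pi_\Omega v$ for all admissible parameters.*

(ii) *Let $\dim E=\infty$, $\theta_E<\theta<1$ and $v\in E$. There is a feasibility problem for finitely many half-spaces with a common point for which (19), with suitable admissible parameters and starting points, produces a cycle.*

*Proof* (i) Fix $z\in\Omega$ and suppress the indices of $e,h,r,\lambda$. The demimetric inequality gives $\langle w_n-z,h\rangle\ge\|e\|^2/|\zeta_i|$. In particular, $h\ne0$ when $e\ne0$. Both $\phi(w_n,z_{n,i})$ and $\phi(z_{n,i},w_n)$ are at most

$$\gamma r^2\|h\|^2\le2(1-\varepsilon)r\|e\|^2/|\zeta_i|.$$

Hence (5) gives

$$\phi(z,w_n)-\phi(z,z_{n,i})\ge\frac{2\varepsilon r\|e\|^2}{|\zeta_i|}\ge\varepsilon\phi(z_{n,i},w_n).\tag{20}$$

By (5), monotonicity of $B_i$ and inverse strong monotonicity of $A_i$,

$$\begin{aligned}\phi(z,z_{n,i})-\phi(z,y_{n,i})&\ge\phi(y_{n,i},z_{n,i})+2\lambda\langle y_{n,i}-z,A_iz_{n,i}-A_iz\rangle\\&\ge\phi(y_{n,i},z_{n,i})-\frac\lambda{2\eta_i}\|y_{n,i}-z_{n,i}\|^2\ge\varepsilon\phi(y_{n,i},z_{n,i}).\end{aligned}\tag{21}$$

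Put $\omega_{n,i}=\gamma_{n,i}/(1-\alpha_n)$ and $Jy_n=\sum_i\omega_{n,i}Jy_{n,i}$. Then (19) has the form (2), and (5) gives

$$\sum_i\omega_{n,i}\phi(z,y_{n,i})=\phi(z,y_n)+\sum_i\omega_{n,i}\phi(y_n,y_{n,i}).$$

Combining these relations and using (12) twice, we obtain

$$\phi(z,w_n)-\phi(z,y_n)\ge\varepsilon\theta_E^2\,\phi(y_n,w_n).$$

This is condition (a) of Proposition 3.4, with $\rho=\varepsilon\theta_E^2$.

Along a subsequence as in (b), the left side of the last inequality tends to zero. Since the weights are bounded below, so do the left sides of (20) and (21). When $e\ne0$, we have $r\ge2\varepsilon/(\gamma|\zeta_i|\|T_i\|^2)$. Therefore $e_{n,i}$, $z_{n,i}-w_n$ and $y_{n,i}-z_{n,i}$ tend to zero along the subsequence. So does

$$\lambda^{-1}(Jz_{n,i}-Jy_{n,i})-A_iz_{n,i}+A_iy_{n,i}\in(A_i+B_i)y_{n,i}.$$

Lemma 2.2 and demiclosedness now give (b).

(ii) Take the cycle and the point $z$ of Lemma 3.5. Let $Z\subset E^*$ be the span of $Jv$ and the $J\bar x_n$. For each $n$ modulo $N$, choose a full-dimensional simplex in $Z$ with $J\bar x_{n+1}$ in its interior. By (16), it can be chosen so small that, for each vertex $u$, the set

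$$C=\{x:\langle x-J^{-1}u,J\bar w_n-u\rangle\le0\}$$

is a half-space containing $z$. By Lemma 2.1, $J\Pi_C\bar w_n=u$.

List all these half-spaces as $C_1,\dots,C_m$. Their normals lie in $Z$, so $J\Pi_{C_i}\bar w_n\in Z$ for all $i$ and $n$. Take $U_i=I$ and $A_i=0$, and let $B_i$ be the normal cone operator of $C_i$. Then $y_{n,i}=\Pi_{C_i}w_n$.

Fix a small $\delta>0$, and choose $\alpha_n\le\delta$ satisfying (3). At step $n$, give weight $\delta$ to each half-space that does not come from the $n$th simplex. The equations

$$\alpha_nJv+\sum_i\gamma_{n,i}J\Pi_{C_i}\bar w_n=J\bar x_{n+1},\qquad\alpha_n+\sum_i\gamma_{n,i}=1$$

determine the remaining weights. These differ by $O(\delta)$ from the positive barycentric coordinates of $J\bar x_{n+1}$. For small $\delta$ the weights are therefore admissible. Starting from $\bar x_0,\bar x_1$, we get $x_n=\bar x_n$ for all $n$. □

### 4.3 Convex minimization problem

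Let $\Psi$ be proper, convex and lower semicontinuous, with a minimizer. The inertial proximal algorithm is (2) with

$$y_n=(J+\partial\Psi)^{-1}Jw_n.\tag{22}$$

Proposition 3.4 applies with $\rho=1$. So, under (3), the algorithm converges strongly for every constant $0\le\theta<\theta_E$. The next result shows that failure occurs even for this basic algorithm, with one operator and a constant step size.

**Theorem 4.3** *Suppose that either*

(i) *$\theta_E=0$, $X=\ell_2(E)$ and $0<\theta<1$, or*

(ii) *$X=L_p[0,1]$ with $1<p<\infty$ and $p\ne2$, and $\theta=1$.*

*Then there are a cycle in $X$ and a piecewise affine convex function $\Psi$, whose domain is a polytope, such that $(J+\partial\Psi)^{-1}J$ traps the cycle and $\Psi(\bar x_n)=0>\min\Psi$ for all $n$. Thus Lemma 3.6 applies to (22).*

*Proof* It suffices to find a cycle of period $N\ge2$ such that

$$\langle\bar x_k-\bar x_n,g_n\rangle<0\quad\text{whenever }k\not\equiv n\pmod N.\tag{23}$$

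Indeed, let $C$ be its convex hull. Put $\Psi(x)=\frac12\max_k\langle x-\bar x_k,g_k\rangle$ on $C$, and $\Psi=\infty$ elsewhere. Then $\Psi(\bar x_n)=0$, and $\Psi$ is negative at the average of the points of the cycle. By (23), $g_n/2$ is an interior point of the normal cone $N_C(\bar x_n)$. Since $\partial\Psi(\bar x_n)\supset g_n/2+N_C(\bar x_n)$, this subdifferential contains a neighbourhood of $g_n$. That is the trapping property.

(i) Fix an integer $L\ge4/\theta$ and put $N=L+3$. Define an $N$-periodic sequence by

$$(t_0,\dots,t_{N-1})=(1,0,-1,\dots,-L,0),$$

and let $b_n=(1+\theta)t_{n-1}-\theta t_{n-2}-t_n$. Then $b_0=\theta L-1\ge3$. The other values in a period are $1+\theta$, $1-\theta$ and $-L-\theta$, all at most $2$.

Let $0<s\le1/(2L)$. Since $\theta_E=0$, property $(R_s)$ fails, so some profile $f_0$ has $f_0(s)>f_0(-1)$. By convexity,

$$|f_0'(-\tfrac12)|\le2f_0(-1)<2sf_0'(s)\le2sf_0'\big(\tfrac1{2L}\big).$$

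The profile $f(t)=f_0(t/(2L))$ therefore satisfies $|f'(t)|<2sf'(1)$ on $[-L,0]$. Let $u,e$ be the vectors that define $f$.

The duality mapping of $\ell_2(E)$ acts coordinatewise. Define

$$J\bar x_n=(u+t_{n+1}e,\dots,u+t_{n+N}e,0,0,\dots).$$

For $l\not\equiv0$, formula (9) gives

$$2\langle\bar x_{n+l}-\bar x_n,g_n\rangle=\sum_{j=0}^{N-1}f'(t_j)(b_{j-l}-b_j)\le f'(1)\Big(-1+4s\sum_{j=0}^{N-1}|b_j|\Big).$$

This is negative for small $s$, which proves (23).

(ii) Let $q$ be conjugate to $p$, and put $\psi(t)=t^{q-1}$. Let $\gamma(t)=\pm(\sin2\pi t+\sin4\pi t)$. The integral of $(\gamma')^3$ over a period is nonzero, so we can choose the sign with

$$(q-2)\int_0^1(\gamma')^3>0.$$

For small $a>0$ and $h=1/N$, define $J\bar x_n=1+a\gamma(\cdot+nh)\in L_q$. These functions have equal norms. Hence $\bar x_n=\kappa\,\psi(J\bar x_n)$, with $\kappa>0$ independent of $n$. Put

$$k_h(t)=\frac{2\gamma(t)-\gamma(t-h)-\gamma(t+h)}{h^2},\qquad G_{a,h}(l)=\int_0^1\frac{\psi(1+a\gamma(t+l))-1}a\,k_h(t)\,dt.$$

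Then $g_n=ah^2k_h(\cdot+(n-1)h)$. Since $k_h$ has mean zero,

$$\langle\bar x_j,g_n\rangle=\kappa a^2h^2\,G_{a,h}((j-n+1)h).$$

So (23) holds if $h$ is the unique maximum point of $G_{a,h}$ on $\mathbb R/\mathbb Z$.

The function $G$ extends smoothly to $a=0$ and $h=0$, with $k_0=-\gamma''$. For $0\le h<1/2$, the function $G_{0,h}$ is a positive combination of $\cos2\pi l$ and $\cos4\pi l$. It has a unique maximum, at $0$, and this maximum is nondegenerate. Hence, for $(a,h)$ near $(0,0)$, the function $G_{a,h}$ is strictly concave near $0$ and has a unique maximum point $l(a,h)$ on the circle. This point is near $0$, depends continuously on $(a,h)$, and satisfies $l(0,h)=0$.

Since $\psi''(1)=(q-1)(q-2)$, integration by parts gives, for small $a>0$,

$$G_{a,0}'(0)=-\int_0^1\psi'(1+a\gamma)\gamma'\gamma''=\frac a2\int_0^1\psi''(1+a\gamma)(\gamma')^3>0.$$

Thus $l(a_0,0)>0$ for some small $a_0>0$, and so $l(a_0,h)>h$ for $h=1/N$ with $N$ large. The intermediate value theorem provides $a\in(0,a_0)$ with $l(a,h)=h$. □

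**Remark 4.4** Take $\alpha_n=0$ and the Nesterov-type parameters $\theta_n=(n+n_0)/(n+n_0+3)$. In a Hilbert space, the standard analysis [24] gives $\Psi(x_n)-\min\Psi=O(n^{-2})$. In $L_p[0,1]$ with $p\ne2$, Theorem 4.3(ii) provides $\Psi$ and $x_0,x_1$ for which this error is a positive constant, for every sufficiently large $n_0$. This concerns the extrapolation (2) only, and not accelerated methods of other forms.

## 5 An example

**Example 5.1** On $\mathbb R^2$, consider the Day–James norm

$$\nu(x)=\begin{cases}\|x\|_{3/2},&x_1x_2\ge0,\\\|x\|_2,&x_1x_2\le0.\end{cases}$$

It is smooth, because the arcs of its unit sphere have matching tangents on the axes. For $\varepsilon>0$, let $E_0$ be $\mathbb R^2$ with $\|x\|^2=\|x\|_2^2+\varepsilon\nu(x)^2$, and let $E=\ell_2(E_0)$.

The space $E$ is uniformly smooth, and its norm lies between $\|\cdot\|_2$ and $\sqrt{1+2\varepsilon}\,\|\cdot\|_2$. It is 2-uniformly convex, since $\phi(x,y)\ge\|x-y\|_2^2$. Thus $E$ satisfies the hypotheses of [1].

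As $t\downarrow0$,

$$\|(1,t)\|^2=1+\varepsilon+\tfrac43\varepsilon t^{3/2}+O(t^2),\qquad\|(1,-t)\|^2=(1+\varepsilon)(1+t^2).$$

Hence $\|(1,t)\|=\|(1,-t')\|$ for some $t'>0$ of order $t^{3/4}$. The point of least norm on this chord is $(1,0)$, and its parameter $t/(t+t')$ tends to zero. Therefore $\mu(E_0)=\mu(E)=0$, and Theorem 3.2 gives $\theta_{E_0}=\theta_E=0$.

Now apply Theorem 4.3(i) to $E_0$. For every constant $\theta\in(0,1)$, the inertial proximal algorithm in $E$ fails on some convex minimization problem, from suitable starting points and for small $\alpha_n$. So an arbitrarily small change in the norm of $\ell_2$ can remove every positive constant inertial parameter.

## 6 Conclusions

For the projection algorithm of Theorem 3.7 in an infinite-dimensional uniformly convex and uniformly smooth space, $\theta_E$ separates strong convergence on all problems from the existence of cycles. Its positivity depends on the approximate symmetry of $\phi$. For this, 2-uniform convexity is neither necessary, as $L_p$ with $p>2$ shows, nor sufficient, as Example 5.1 shows.

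We have not decided the endpoint $\theta=\theta_E$, and for $L_p$ we have found only the order of $\theta_E$. For algorithm (19) in infinite dimensions, the threshold is located only between $\varepsilon\theta_E^3$ and $\theta_E$. Extrapolation in the primal space is not treated here.

## References

1. Eslamian, M.: Inertial Halpern-type iterative algorithm for the generalized multiple-set split feasibility problem in Banach spaces. J. Inequal. Appl. **2024**, 7 (2024)
2. Kawasaki, T., Takahashi, W.: A strong convergence theorem for countable families of nonlinear nonself mappings in Hilbert spaces and applications. J. Nonlinear Convex Anal. **19**, 543–560 (2018)
3. Kimura, Y., Nakajo, K.: Strong convergence for a modified forward–backward splitting method in Banach spaces. J. Nonlinear Var. Anal. **3**, 5–18 (2019)
4. Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. **4**, 1–17 (1964)
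5. Taiwo, A., Jolaoso, L.O., Mewomo, O.T.: Inertial-type algorithm for solving split common fixed point problems in Banach spaces. J. Sci. Comput. **86**, 12 (2021)
6. Alvarez, F., Attouch, H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. **9**, 3–11 (2001)
7. Shehu, Y., Iyiola, O.S., Ogbuisi, F.U.: Iterative method with inertial terms for nonexpansive mappings: applications to compressed sensing. Numer. Algorithms **83**, 1321–1347 (2020)
8. Chidume, C.E., Ikechukwu, S.I., Adamu, A.: Inertial algorithm for approximating a common fixed point for a countable family of relatively nonexpansive maps. Fixed Point Theory Appl. **2018**, 9 (2018)
9. Bauschke, H.H., Bolte, J., Teboulle, M.: A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Math. Oper. Res. **42**, 330–348 (2017)
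10. Forzani, L., Maldonado, D.: Properties of the solutions to the Monge–Ampère equation. Nonlinear Anal. **57**, 815–829 (2004)
11. Benoist, Y.: Convexes hyperboliques et fonctions quasisymétriques. Publ. Math. IHÉS **97**, 181–237 (2003)
12. Diening, L., Ettwein, F.: Fractional estimates for non-differentiable elliptic systems with general growth. Forum Math. **20**, 523–556 (2008)
13. Willems, J.C.: Dissipative dynamical systems. Part I: General theory. Arch. Ration. Mech. Anal. **45**, 321–351 (1972)
14. Solodov, M.V., Svaiter, B.F.: A hybrid projection-proximal point algorithm. J. Convex Anal. **6**, 59–70 (1999)
15. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57–95 (2016)
16. Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291
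17. Takahashi, W.: Nonlinear Functional Analysis. Yokohama Publishers, Yokohama (2000)
18. Alber, Y.I.: Metric and generalized projection operators in Banach spaces: properties and applications. In: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, pp. 15–50. Dekker, New York (1996)
19. Kamimura, S., Takahashi, W.: Strong convergence of a proximal-type algorithm in a Banach space. SIAM J. Optim. **13**, 938–945 (2002)
20. Rockafellar, R.T.: On the maximality of sums of nonlinear monotone operators. Trans. Am. Math. Soc. **149**, 75–88 (1970)
21. Xu, H.K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
22. Heinävaara, O.: Tracial joint spectral measures. Invent. Math. **239** (2025)
23. Xu, H.K.: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127–1138 (1991)
24. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183–202 (2009)
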